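# A Short Proof of the Infimal Trajectory Theorem for Analytic Convex Programmes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obuchowska associated with an analytic convex programme whose infimum is unattained a feasible curve, obtained by minimizing a logarithmic penalty function on a moving hyperplane. Her theorem states that the curve is unique and analytic, and that the penalty function tends along it to the infimum of the programme. It assumes strict feasibility, a common direction of recession along which the objective decreases, the absence of nonzero common directions of recession along which the objective is constant, and a second order condition. We give a short proof under these assumptions. One elementary growth estimate yields both the existence of the curve and the lower bound needed for the limit, so no convergence theory of penalty methods is required. The proof also shows that the objective itself tends to the infimum along the curve. The second order condition is used only for analyticity and the computation of derivatives, and an example shows that analyticity can fail without it.

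## 1. INTRODUCTION

Let $f=f_0,f_1,\dots,f_m:R^n\to R$ be convex and real analytic. This paper concerns the programme

$$\text{minimize } f(x)\quad\text{subject to: } x\in\mathscr R=\{x\in R^n\mid f_i(x)\le 0,\ i\in I=\{1,\dots,m\}\}, \tag{1.1}$$

whose value $f^*=\inf_{\mathscr R}f$ is unattained and may be $-\infty$.

Abrams [1] studied programmes with unattained infima by projecting them along their directions of recession. The classical theory of logarithmic penalty trajectories, due to Fiacco and McCormick [2], does not apply to them directly, because it requires a nonempty bounded set of optimal solutions; see [3] for the necessity of this requirement. Obuchowska [6] avoided this obstacle by confining the minimization to a hyperplane that moves off to infinity as the penalty weight tends to zero.

Her construction starts from a point $x_0\in\mathscr R$ and a common direction of recession $p$ along which $f$ decreases. Let the rows of $Y\in R^{(n-1)\times n}$ be an orthonormal basis of $\nabla f(x_0)^\perp$. For $t>0$ put

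$$\mathscr L(t,\xi)=f(x_0+tp+Y^T\xi)-\frac1t\sum_{i=1}^m\ln\bigl(-f_i(x_0+tp+Y^T\xi)\bigr), \tag{1.2}$$

wherever the logarithms are defined. Under assumptions recalled below as (A1)–(A4), Theorem 3.1 of [6] asserts that $\mathscr L(t,\cdot)$ has a unique minimizer $h(t)$, that $h$ is analytic, and that $\mathscr L(t,h(t))\to f^*$. The curve $C(t)=x_0+tp+Y^Th(t)$ is called the infimal trajectory.

The only earlier proof known to us is the one in [6]. It first solves a constrained auxiliary programme on each hyperplane, and then applies the penalty convergence theorem of [2] to each of these programmes. Uniqueness is derived from a representation theorem for analytic convex functions. The limit is obtained by passing from an iterated limit to a diagonal one and invoking the monotonicity of $\mathscr L(t,h(t))$, a property that can in fact fail (Example 4.1).

We replace all of these steps by two direct bounds on the penalty function. The main point is that the bounds on all the hyperplanes come from a single bounded set, by scaling towards $x_0$. They therefore share one constant, and no iterated limit arises. Beyond calculus and elementary convexity, we use only the identity theorem and the implicit function theorem for analytic functions.

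Several ingredients are borrowed. Translation along $p$ is used in [6], as is the observation that a direction of recession orthogonal to $\nabla f(x_0)$ is a direction of constancy. Finding a ray in an unbounded convex set, and deducing linear growth from a bounded level set, are standard arguments [7, Section 8; 8, Chapter 3]. The implicit function theorem is applied as in [2, 6]. Uniqueness rests on the fact that constancy on a segment extends along its line, the "weak analyticity" used for penalty trajectories by McCormick and Witzgall [5].

## 2. PRELIMINARY RESULTS

The cone of recession $0^+f_i$ consists of the vectors $d$ such that $s\mapsto f_i(x+sd)$ is nonincreasing for every $x$. We write

$$K=\bigcap_{i=0}^m0^+f_i,\qquad D_f^==0^+f\cap(-0^+f),\qquad \Omega=\{x\mid f_i(x)<0,\ i\in I\},$$

and assume the following.

**(A1)** $\Omega\ne\emptyset$.

**(A2)** $K\cap D_f^==\{0\}$.

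**(A3)** $x_0\in\mathscr R$, $p\in K$, and $\langle\nabla f(x_0),p\rangle<0$.

*Remark 1.* These conditions follow from the standing assumptions of [6].

- It is assumed there that $\operatorname{int}\mathscr R\neq\emptyset$, and (1.2) requires that no constraint function be identically zero. A constraint function vanishing at an interior point of $\mathscr R$ would vanish nearby by convexity, and everywhere by analyticity. This gives (A1).
- Condition (A2) is written in [6] with $\emptyset$ on the right, the zero vector being disregarded.
- The vector $p\in K$ is chosen in [6] so that $f$ has a finite, unattained infimum on every half-line with direction $p$. If $\langle\nabla f(x_0),p\rangle\ge0$, then $x_0$ would minimize $f$ on the half-line starting at $x_0$. This gives (A3).

Translating the variable and adding a constant to $f$ affect neither the assumptions nor the theorem. In this section and the next we therefore take $x_0=0$ and $f(0)=0$. For $t>0$ define

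$$\tau(x)=\frac{\langle\nabla f(0),x\rangle}{\langle\nabla f(0),p\rangle},\qquad \Omega_t=\{x\in\Omega\mid\tau(x)=t\},\qquad P_t(x)=f(x)-\frac1t\sum_{i=1}^m\ln(-f_i(x)).$$

The function $P_t$ is convex and analytic on the open convex set $\Omega$. The map $\xi\mapsto tp+Y^T\xi$ is an affine bijection onto the hyperplane $\{\tau=t\}$. Hence minimizing $\mathscr L(t,\cdot)$ is the same as minimizing $P_t$ over $\Omega_t$. We set

$$F(t)=\inf_\xi\mathscr L(t,\xi)=\inf_{\Omega_t}P_t .$$

LEMMA 2.1. *Under* (A1) *and* (A3), *the set $\Omega_t$ is nonempty for every $t>0$, and $\limsup_{t\to\infty}F(t)\le f^*$.*

*Proof.* Let $z\in\Omega$ and $t>\max\{0,\tau(z)\}$. None of $f_0,\dots,f_m$ increases along $p$, and $\tau(p)=1$. Therefore

$$z+(t-\tau(z))p\in\Omega_t\qquad\text{and}\qquad F(t)\le P_t(z). \tag{2.1}$$

The set $\Omega$ is dense in $\mathscr R$, since it contains $(1-\epsilon)x+\epsilon z$ for $x\in\mathscr R$ and $0<\epsilon\le1$. Given $t>0$, we may thus choose $z\in\Omega$ so close to $0$ that $\tau(z)<t$, and so $\Omega_t\ne\emptyset$.

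Letting $t\to\infty$ in (2.1) gives $\limsup F(t)\le f(z)$ for every $z\in\Omega$. By density, $\inf_\Omega f=f^*$. ∎

LEMMA 2.2. *Under* (A2) *and* (A3), *there is a constant $M>0$ such that, for all $t>0$ and $x\in\Omega_t$,*

$$\|x\|\le M\max\{1,t,f(x)\} \tag{2.2}$$

*and*

$$P_t(x)\ge\psi_t(f(x)),\qquad\text{where}\quad\psi_t(u)=u-\frac mt\ln\bigl(M\max\{1,t,u\}\bigr). \tag{2.3}$$

*Proof.* The set

$$S=\{x\in\mathscr R\mid \tau(x)\le1,\ f(x)\le1\}$$

is closed and convex, and contains $0$. We claim that it is bounded. Otherwise there are $x^k\in S$ with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d\neq0$. For each $s\ge0$ the points $sx^k/\|x^k\|$ eventually lie in $S$, so $sd\in S$. Consequently

$$1\ge f_i(sd)\ge f_i(y)+\langle\nabla f_i(y),sd-y\rangle\qquad(s\ge0,\ y\in R^n,\ 0\le i\le m).$$

This forces $\langle\nabla f_i(y),d\rangle\le0$ for all $y$ and $i$, that is, $d\in K$. Similarly, $\tau(sd)\le1$ forces $\tau(d)\le0$, that is, $\langle\nabla f(0),d\rangle\ge0$. Hence

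$$0\le s\langle\nabla f(0),d\rangle\le f(sd)\le f(0)=0\qquad(s\ge0).$$

By analyticity, $f(sd)=0$ for all real $s$. The gradient inequality above, with $i=0$ and $s\to-\infty$, now gives $-d\in0^+f$. Thus $d\in K\cap D_f^=$, contrary to (A2).

So $S$ lies in a ball of some radius $\rho>0$ about $0$. Let $x\in\Omega_t$ and $\lambda=\max\{1,t,f(x)\}$. By convexity, $x/\lambda\in\mathscr R$ and $f(x/\lambda)\le f(x)/\lambda\le1$. Also $\tau(x/\lambda)=t/\lambda\le1$. Thus $x/\lambda\in S$, and $\|x\|\le\rho\lambda$. For $i\in I$ it follows that

$$0<-f_i(x)\le-f_i(0)-\langle\nabla f_i(0),x\rangle\le\bigl(|f_i(0)|+\rho\|\nabla f_i(0)\|\bigr)\lambda .$$

Let $M$ be the largest of $\rho$ and these $m$ coefficients of $\lambda$. Then (2.2) holds, and taking logarithms gives (2.3). ∎

## 3. INFIMAL TRAJECTORY

The remaining assumption is the second order condition imposed in [6] just before its Theorem 3.1.

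**(A4)** If $t>0$ and $\nabla_\xi\mathscr L(t,\xi)=0$, then $\nabla^2_\xi\mathscr L(t,\xi)$ is positive definite.

We use the analytic implicit function theorem [4, Chapter 2] in the following form. Suppose that $\Phi$ is an analytic map from a neighborhood of $(\bar t,\bar\xi)\in R\times R^k$ to $R^k$, that $\Phi(\bar t,\bar\xi)=0$, and that $D_\xi\Phi(\bar t,\bar\xi)$ is invertible. Then there is an analytic function $\eta$, defined near $\bar t$, with $\eta(\bar t)=\bar\xi$ and $\Phi(t,\eta(t))=0$.

THEOREM 3.1. *Let $f_0,\dots,f_m:R^n\to R$ be convex and analytic, and assume* (A1)–(A3).

(i) *For every $t>0$ the function $\mathscr L(t,\cdot)$ has exactly one minimizer $h(t)$. If* (A4) *also holds, then $h$ is analytic on $(0,\infty)$, and all its derivatives are determined by repeated differentiation of $\nabla_\xi\mathscr L(t,h(t))=0$.*

(ii) *The curve $C(t)=x_0+tp+Y^Th(t)$ lies in $\Omega$, and, whether $f^*$ is finite or $-\infty$,*

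$$\lim_{t\to\infty}F(t)=\lim_{t\to\infty}\Bigl[f(C(t))-\frac1t\sum_{i=1}^m\ln\bigl(-f_i(C(t))\bigr)\Bigr]=\lim_{t\to\infty}\mathscr L(t,h(t))=f^*. \tag{3.1}$$

*Moreover, $\lim_{t\to\infty}f(C(t))=f^*$.*

*Proof.* (i) Fix $t>0$. By Lemma 2.1 there is a point $w\in\Omega_t$. Put

$$T=\{x\in\Omega_t\mid P_t(x)\le P_t(w)\}.$$

Since $\psi_t(u)\to\infty$ as $u\to\infty$, inequality (2.3) shows that $f$ is bounded above on $T$. By (2.2), $T$ is bounded. It is also closed, because $P_t(x)\to\infty$ as $x$ approaches a boundary point of $\Omega$. Hence $P_t$ attains its minimum over $T$, which is its minimum over $\Omega_t$.

Suppose there are two minimizers, and let $\ell$ be the line through them. By convexity $P_t$ is constant between them, so by analyticity it is constant on the open interval $\ell\cap\Omega$. This interval then equals the compact set $\ell\cap T$, which is impossible. Thus $h(t)$ exists and is unique.

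Now assume (A4). Apply the implicit function theorem to $\Phi=\nabla_\xi\mathscr L$ at $(\bar t,h(\bar t))$, for any $\bar t>0$. A stationary point of a convex function is a minimizer, so the resulting function $\eta$ coincides with $h$ near $\bar t$. Hence $h$ is analytic. Differentiating $\nabla_\xi\mathscr L(t,h(t))=0$ a total of $k$ times gives

$$\nabla_\xi^2\mathscr L(t,h(t))\,h^{(k)}(t)+Q_k(t)=0,$$

where $Q_k$ involves only $h',\dots,h^{(k-1)}$ and partial derivatives of $\mathscr L$ at $(t,h(t))$. By (A4), this equation determines $h^{(k)}(t)$.

(ii) By construction $C(t)\in\Omega_t$, and the three expressions under the limits in (3.1) are equal. For fixed $u$ we have $\psi_t(u)\to u$ as $t\to\infty$. For $t\ge m$ the continuous function $\psi_t$ is nondecreasing, since its slope is $1$ for $u<\max\{1,t\}$ and $1-m/(tu)\ge0$ for $u>\max\{1,t\}$.

If $f^*=-\infty$, then (3.1) follows from Lemma 2.1. If $f^*$ is finite, then (2.3) gives

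$$F(t)\ge\psi_t\bigl(f(C(t))\bigr)\ge\psi_t(f^*)\qquad(t\ge m). \tag{3.2}$$

Thus $\liminf F(t)\ge f^*$, and Lemma 2.1 again yields (3.1).

Finally, let $u>f^*$ be real. For all large $t$ we have $\psi_t(f(C(t)))\le F(t)<\psi_t(u)$, and therefore $f^*\le f(C(t))<u$. This proves that $f(C(t))\to f^*$. ∎

## 4. EXAMPLES AND CONCLUDING REMARKS

The two examples below are not needed for the proof. In both, $n=2$, $m=1$, $x_0=(0,0)^T$, $p=(1,0)^T$ and $Y=(0,1)$. In both, $D_f^==\{0\}$, and $f$ has a finite, unattained infimum on every half-line with direction $p$.

EXAMPLE 4.1. *The convergence in* (3.1) *need not be decreasing.* Let

$$f(x)=e^{-x_1}+x_2^2,\qquad f_1(x)=-x_1 .$$

Then $\mathscr L(t,\xi)=e^{-t}+\xi^2-(\ln t)/t$, and (A1)–(A4) hold. We obtain

$$h(t)=0,\qquad F(t)=e^{-t}-\frac{\ln t}{t},\qquad f^*=0 .$$

The function $F$ is negative for $t\ge2$ and tends to $0$. It is therefore not decreasing, contrary to [6, Lemma 3.1(ii)]. The example also shows that the error of order $(\ln t)/t$ allowed by the lower bound (3.2) does occur.

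EXAMPLE 4.2. *Without* (A4), *the trajectory need not be analytic.* The function

$$\varphi(s)=\int_s^\infty(r-s)(r-1)^4e^{-r}\,dr$$

is analytic, strictly decreasing and convex, with $\varphi''(s)=(s-1)^4e^{-s}$. Let

$$f(x)=e^{-x_1}+x_2^4,\qquad f_1(x)=\varphi(x_1-x_2)+\varphi'(1)x_2-\varphi(0).$$

Here $f_1(0,0)=0$ and $f_1(1,0)<0$, and (A1)–(A3) hold. The stationarity equation for $h$ is

$$-4t\,f_1(t,h(t))\,h(t)^3=\varphi'(t-h(t))-\varphi'(1), \tag{4.1}$$

so $h(1)=0$.

Suppose that $h$ is analytic near $t=1$. The functions $h(t)$ and $t-1-h(t)$ vanish at $t=1$, and their sum is $t-1$. Neither vanishes identically, since by (4.1) the other would too. Let $a$ and $b$ be their respective orders of vanishing. The function $\varphi'(s)-\varphi'(1)$ has a zero of order five at $s=1$, so (4.1) gives $3a=5b$. Then $a\ge5$ and $b\ge3$, which is impossible for two functions whose sum is $t-1$.

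Condition (A2) cannot be omitted either. If $0\ne d\in K\cap D_f^=$, then $\tau(d)=0$, and every $x\in\Omega_t$ satisfies $x+d\in\Omega_t$ and $P_t(x+d)\le P_t(x)$. In that case $\mathscr L(t,\cdot)$ never has a unique minimizer.

To summarize, (A1)–(A3) suffice for the existence and uniqueness of the infimal trajectory, and for the convergence of both the penalty function and the objective to $f^*$ along it. Adding (A4) gives analyticity, and hence, by Remark 1, the whole of Theorem 3.1 of [6].
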